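# The Price of Locality in Universal Languages for Ontology Mediated Query Answering

Claude

*Autonomous unpublished manuscript*

## Abstract

An ontology is $\ell$-local if every entailed query of size $n$ is already entailed by a part of the database with at most $\ell(n)$ constants. We ask how local a language with recursively enumerable (r.e.) query answering can be if it defines all r.e. $\ell$-local ontologies. Schemas are finite, and ontologies are invariant under renaming of constants.

For unions of conjunctive queries (UCQs), and $\ell$ above a linear threshold, the price is one exponential. It suffices over all schemas and is necessary over a fixed pair of schemas. Over that pair, there is no universal r.e. language for linear or polynomial locality, which refutes a theorem of Zhang et al. (2020). For elementary locality, one always exists.

We also consider languages that have computable rewritings into UCQs with inequalities and whose ontologies are polynomially local and in PSPACE. This family always has a universal language for conjunctive queries. For UCQs it has none over a second fixed pair of schemas.

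## Introduction

In ontology mediated query answering (OMQA), a query is evaluated over a database together with a logical theory. Many ontology languages keep this task tractable, so one would like to replace a whole family of them by its most expressive member, called a *universal language*.

Zhang et al. (2020) showed by diagonalization that the first-order rewritable languages have, in general, no such member. As a remedy they introduced *locality*, which bounds the number of database constants needed to entail a query. They proposed a transformation meant to turn every set of disjunctive embedded dependencies (DEDs) into an $\ell$-local one, without changing the meaning of sets that are already $\ell$-local. From it they derived a universal language for local OMQA.

This suggests a question: *what does it cost to enforce locality by syntax?* A language that defines all $\ell$-local ontologies might be forced to define much less local ones too, or to give up decidability. The transformation above would make the first cost zero. We show that it is not zero for UCQs.

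Several earlier results are related. DEDs define exactly the r.e. ontologies (Zhang, Zhang, and You 2016; Zhang et al. 2020; Zhang and Jiang 2022). Bourgaux et al. (2021) captured the decidable homomorphism-closed queries by rules with terminating chase, and showed that no decidable syntax captures them. Ostropolski-Nalewaja et al. (2022) studied rewriting sizes and a different notion of locality, defined through the chase. The diagonalizations of Zhang et al. and Bourgaux et al. depend on the absence of a resource bound. Our negative results hold with locality bounded in advance, and one of them also bounds the complexity.

Our contributions are as follows. On the negative side, we prove two results for UCQs, each over a fixed pair of schemas.

- If $\ell(n)\ge 8n$, an r.e. language that defines all decidable $\ell$-local ontologies also defines an exponentially less local one (Theorem 1).
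- No language with computable rewritings into UCQs with inequalities defines all linearly local ontologies in PSPACE (Theorem 3).

On the positive side, one exponential always suffices for r.e. languages (Theorem 6). This determines which scales of bounds admit a universal language over all schemas (Theorem 7). For conjunctive queries and superadditive bounds there is no loss of locality, and the PSPACE family above has a universal language (Theorem 8).

## Preliminaries

**Databases.** Schemas are finite and nonempty, and arities are positive. An *instance* is a set of facts, and a *database* is a finite nonempty instance. We write $adom(D)$ for the constants of $D$, and $D|_A$ for the facts of $D$ that use only constants from $A$. A *homomorphism* from $D$ to $D'$ is a map $h:adom(D)\to adom(D')$ with $h(D)\subseteq D'$. Distinct constants denote distinct objects.

**Queries.** All queries are boolean and may contain constants. The constants of $q$ form the set $const(q)$. A *UCQ* is built from relational atoms and equalities by $\wedge$, $\vee$ and $\exists$. Allowing inequalities too gives $\exists^+\mathrm{FO}(\ne)$. A *conjunctive query (CQ)* is an existentially closed nonempty conjunction of relational atoms. A conjunction of CQs is identified with its prenex form.

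The *size* $\|q\|$ is the number of occurrences of terms in the atoms of $q$. This is one of the measures permitted by Zhang et al. (2020).

**Dependencies.** A *DED* is a constant-free sentence $\forall\vec x(\phi\to\bigvee_i\exists\vec z_i\,\psi_i)$, where $\phi$ is a conjunction of relational atoms and each $\psi_i$ is a conjunction of relational atoms and equalities.

## Local Ontologies and Languages in OMQA

Fix a data schema $\mathcal D$, a disjoint query schema $\mathcal R$, and a class $\mathcal Q\in\{\mathrm{CQ},\mathrm{UCQ}\}$. A *pair* $(D,q)$ consists of a $\mathcal D$-database and an $\mathcal R$-query in $\mathcal Q$ with $const(q)\subseteq adom(D)$.

**Definition 1.** A *$\mathcal Q$-ontology* is a set $O$ of pairs such that:

- **(O1)** if $(D,p),(D,q)\in O$, then $(D,p\wedge q)\in O$;
- **(O2)** if $(D,q)\in O$, $q\vDash p$ and $(D,p)$ is a pair, then $(D,p)\in O$;
- **(O3)** if $(D,q)\in O$ and $h$ is an injective homomorphism from $D$ to $D'$, then $(D',h(q))\in O$.

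This is the definition of Zhang and Jiang (2022), which adds invariance under renaming to that of Zhang et al. (2020). A finite set $\Sigma$ of DEDs defines the ontology of all pairs with $D\cup\Sigma\vDash q$. A UCQ-ontology is definable in this way iff it is r.e. (see Zhang and Jiang 2022, Theorem 1).

**Definition 2.** A *$\mathcal Q$-language* $\mathcal L=(T,M)$ consists of a decidable set $T$ of *theories* and a map $M$ from theories to $\mathcal Q$-ontologies. It *defines* the ontologies $M(t)$.

- It is *r.e.* (*decidable*) if $\{(t,D,q):(D,q)\in M(t)\}$ is r.e. (decidable).
- It is *$\exists^+\mathrm{FO}(\ne)$-rewritable* if from $t$ and $q$ one can compute an $\exists^+\mathrm{FO}(\ne)$-sentence that holds in exactly those $D$ with $(D,q)\in M(t)$.
- It is *universal* for a family of languages if it belongs to the family and defines every ontology that some member defines.

A *DED-language* has finite sets of DEDs as its theories, with the semantics above. Every DED-language is r.e.

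**Definition 3.** A *bound function* is a computable nondecreasing function $\ell$ on the positive integers with $\ell(n)\ge n$. An ontology $O$ is *$\ell$-local* if every $(D,q)\in O$ has a *witness*, that is, a database $B\subseteq D$ with $(B,q)\in O$ and $|adom(B)|\le\ell(\|q\|)$. A language is $\ell$-local if all its ontologies are.

Suppose that $\mathcal L$ is decidable and that a locality bound for $M(t)$ is computable from $t$. Then $\mathcal L$ is $\exists^+\mathrm{FO}(\ne)$-rewritable (cf. Zhang et al. 2020, Proposition 3). Indeed, we can list the finitely many witnesses for $q$ up to isomorphism over $const(q)$. The rewriting says that one of them has an injective homomorphism into the database fixing $const(q)$.

**Definition 4.** A language is *efficient* if it is $\exists^+\mathrm{FO}(\ne)$-rewritable and each of its ontologies is polynomially local and, as a set of pairs, in PSPACE.

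## Nonexistence for Unions of Conjunctive Queries

Our first theorem bounds the price of locality from below.

**Theorem 1.** *There are schemas $(\mathcal D_1,\mathcal R_1)$ with the following property. Let $\ell$ be a bound function with $\ell(n)\ge8n$. Let $(T,M)$ be an r.e. UCQ-language over these schemas that defines every decidable $\ell$-local ontology. Then there is a theory $t\in T$ such that every bound function $f$ for which $M(t)$ is $f$-local satisfies*
$$f(5n)\ge2^{\ell(n)/3}\quad\text{for all sufficiently large }n.$$

**Corollary 2.** *Let $\ell(n)\ge8n$ be a bound function below some elementary function. Over $(\mathcal D_1,\mathcal R_1)$, every r.e. $\ell$-local UCQ-language misses a decidable $\ell$-local ontology. Hence the family of these languages has no universal language.*

*Proof.* Otherwise $\ell(5n)\ge2^{\ell(n)/3}$ for all $n\ge n_0$. Then $\ell(5^jn_0)$ exceeds a tower of twos of height $\Omega(j)$, so $\ell$ has no elementary bound. ∎

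*Remark 1.* Theorem 4 of Zhang et al. (2020) asserts, in particular, that some $\ell$-local DED-language is universal for the $\ell$-local UCQ-languages. Corollary 2 refutes this already for $\ell(n)=8n$. The missed ontology is decidable, so it is itself definable by DEDs.

The gap is in their Lemma 6. Its proof derives each pair $(D,q)$ from generating pairs with the same database $D$. This overlooks generating pairs inherited from smaller databases, whose conjunction can have nonlocal consequences.

The second theorem shows that, if rewritings must be computable, no loss of locality is enough.

**Theorem 3.** *There are schemas $(\mathcal D_2,\mathcal R_2)$ over which no $\exists^+\mathrm{FO}(\ne)$-rewritable UCQ-language defines every linearly local ontology in PSPACE. In particular, the family of efficient UCQ-languages over these schemas has no universal language.*

Both proofs use finitely many pairs, called *seeds*, to impose parity equations on every database. An ontology that contains the seeds must also contain all global consequences of these equations. The equations are of the kind introduced by Tseitin (1968). Studying their sums through boundaries is a standard idea from proof complexity (Ben-Sasson and Wigderson 2001).

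### Ontologies from Linear Equations

Let $\mathcal V$ be a schema. An *unknown over* a finite set $A$ of constants is an expression $V(\vec a)$ with $V\in\mathcal V$ and $\vec a$ from $A$. An *assignment on $A$* gives each such unknown a value in $\mathbb F_2$.

The query schema $\mathcal R_{\mathcal V}$ has two symbols $V_0,V_1$ for each $V\in\mathcal V$. An assignment $\sigma$ has the *diagram*
$$\Delta(\sigma)=\{V_b(\vec a):\sigma(V(\vec a))=b\}.$$
We put
$$\mathit{clash}=\bigvee_{V\in\mathcal V}\exists\vec x\,(V_0(\vec x)\wedge V_1(\vec x)),$$
and call an instance *clash-free* if it falsifies this query.

For a linear equation $E$ in one or more distinct unknowns, let $\langle E\rangle$ be the disjunction, over the solutions of $E$, of the conjunctions of facts describing them.

For an assignment $\sigma$ on $A$, consider all extensions $\sigma'$ of $\sigma$ to finite supersets of $A$. Let $I_\sigma$ be the union of copies of their diagrams that fix $A$ and are disjoint outside $A$. Then $I_\sigma$ is clash-free. For an equation $E$ over $A$, we have $I_\sigma\models\langle E\rangle$ iff $\sigma$ satisfies $E$.

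A *solution map* $Sol$ gives each database $D$ a set $Sol(D)$ of assignments on $adom(D)$, subject to one condition. If $h$ is an injective homomorphism from $D$ to $D'$ and $\sigma\in Sol(D')$, then the pullback $\sigma\circ h$ belongs to $Sol(D)$. We put
$$O(Sol)=\{(D,q):I_\sigma\models q\text{ for all }\sigma\in Sol(D)\}.$$

**Lemma 4.** *Let $Sol$ be a solution map.*

1. *$O(Sol)$ is a UCQ-ontology.*
2. *Let $(D,q)\in O(Sol)$, $B\subseteq D$ and $const(q)\subseteq A\subseteq adom(B)$. If each member of $Sol(B)$ agrees on $A$ with a member of $Sol(D)$, then $(B,q)\in O(Sol)$.*
3. *If the relation $\sigma\in Sol(D)$ is decidable, so is $O(Sol)$. If it is in PTIME, then $O(Sol)$ is in PSPACE.*

*Proof.* Let $\sigma$ be an assignment on a set $A'\supseteq const(q)$. We first prove:

> $(*)$ $I_\sigma\models q$ iff $q$ holds in some clash-free instance $J$ whose facts over $const(q)$ lie in $\Delta(\sigma)$.

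For "only if", take $J=I_\sigma$. For "if", we may assume that $J$ is finite and that its constants outside $const(q)$ avoid $A'$. Then $J\cup\Delta(\sigma)$ is clash-free, so it lies in the diagram of an extension of $\sigma$. Hence $I_\sigma\models q$.

By $(*)$, the truth of $q$ in $I_\sigma$ depends only on the restriction of $\sigma$ to $const(q)$, and is invariant under renaming. This gives Statement 2 and, with the pullback condition, (O3). Conditions (O1) and (O2) are immediate.

Since $q$ is existential positive, $J$ can be taken of size polynomial in $\|q\|$. Running through all $\sigma$ and all such $J$ gives Statement 3. ∎

**Lemma 5.** *Let $O$ be any UCQ-ontology with query schema $\mathcal R_{\mathcal V}$. Suppose $(D,\langle E\rangle)\in O$ for every $E$ in a finite nonempty system $\mathcal E$. Let $x_1,\dots,x_w$, with $w\ge0$, be unknowns occurring in $\mathcal E$. If no solution of $\mathcal E$ gives them the values $b_1,\dots,b_w$, then*
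$$\Big(D,\ \mathit{clash}\vee\bigvee_{i\le w}\langle x_i=b_i+1\rangle\Big)\in O.$$

*Proof.* A clash-free instance satisfying every $\langle E\rangle$ contains exactly one fact for each unknown of $\mathcal E$, and these facts describe a solution. So $\bigwedge_{E\in\mathcal E}\langle E\rangle$ implies the displayed query. Apply (O1) and (O2). ∎

We will also use the following fact of linear algebra.

> $(**)$ An assignment on $A$ extends to a solution of a linear system over $\mathbb F_2$ iff it satisfies every sum of equations of the system in which only unknowns over $A$ survive.

**Cubes.** Given three loop-free directed graphs, a *cube* is a triple $c=(e_1,e_2,e_3)$ of edges, one from each graph. A *square in direction $i$* has a vertex in position $i$ and edges in the other two positions. It is represented by the unknown $V^i(\vec a)$, where $\vec a$ lists the vertex and the four endpoints in order.

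The six *faces* of $c$ are the squares obtained by replacing some $e_i$ by one of its endpoints. We write $\partial c$ for the sum of their unknowns. If all three graphs are directed cycles, every square is a face of exactly two cubes, so $\sum_c\partial c=0$.

### An Exponential Loss of Locality

The idea is to find infinitely many nonlocal consequences of the seeds, each of which can be made local in exponentially many ways. We wait until a theory has accepted the seeds and has supplied a small witness for one of these consequences. We then make that consequence local in a way that excludes this witness.

*Proof of Theorem 1.* Let $\mathcal D_1=\{U,S_0,S_1\}$, with all symbols binary. Let $\mathcal V=\{P,V^1,V^2,V^3\}$, with $P$ binary, and let $\mathcal R_1=\mathcal R_{\mathcal V}$. Facts of $S_0$ and $S_1$ are called *$S$-facts*, and are read as edges labelled $0$ and $1$.

A database is *valid* if it has no loops and each constant has:

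- at most one incoming and at most one outgoing $U$-fact;
- at most one incoming and at most one outgoing $S$-fact.

A violation involves at most three constants and is preserved by injective homomorphisms.

A valid $D$ gives two graphs $\Gamma_U,\Gamma_S$ on $adom(D)$, both disjoint unions of directed paths and cycles. Each cube $(u,s,s')$ of $(\Gamma_U,\Gamma_S,\Gamma_S)$ has a *cube equation*, and each $U$-cycle $C$ has a *cycle equation*:
$$\partial(u,s,s')+P(u)=0,\qquad\qquad\sum_{u\in C}P(u)=0 .$$

Let $X$ be the product cell complex $\Gamma_U\times\Gamma_S\times\Gamma_S$. Its 2-cells are the squares and its 3-cells are the cubes. We use cochains over $\mathbb F_2$, with coboundary $\delta$.

An assignment gives a 1-cochain $\alpha$ on $\Gamma_U$ through $P$, and a 2-cochain $\beta$ on $X$ through the $V^i$. The cube equations say that $\delta\beta(u,s,s')=\alpha(u)$.

For a 0-cochain $\gamma$ on $\Gamma_U$, let $\hat\gamma$ be the 2-cochain with value $\gamma(g)$ on squares $(g,s,s')$ in direction 1, and value $0$ elsewhere. Then $\delta\hat\gamma(u,s,s')=\delta\gamma(u)$. Call an assignment *standard* if
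$$\alpha=\delta\gamma\quad\text{and}\quad\beta=\hat\gamma+\delta\rho$$
for some such $\gamma$ and some 1-cochain $\rho$ on $X$.

If $\Gamma_S$ is acyclic, then $X$ is homotopy equivalent to a graph, so $H^2(X)=H^3(X)=0$.

*Claim 1. Let $D$ be valid.*

1. *Standard assignments satisfy all cube and cycle equations. If $\Gamma_S$ is acyclic, the converse holds.*
2. *Pullbacks of standard assignments along injective homomorphisms are standard.*
3. *If $adom(D|_A)=A$, every standard assignment for $D|_A$ extends to one for $D$.*

*Proof.* 1. The first sentence follows from the formula for $\delta\hat\gamma$. Conversely, the cycle equations give $\alpha=\delta\gamma$ for some $\gamma$. The cube equations then give $\delta(\beta+\hat\gamma)=0$, and $H^2(X)=0$ provides $\rho$.

2. Restrict $\gamma$ and $\rho$ to the embedded subcomplexes.

3. Extend $\gamma$ and $\rho$ by zero. This preserves $\alpha$ and $\beta$ on the edges and squares of $D|_A$. The other unknowns over $A$ represent no edge or square of $D$, so their values can be kept. ∎

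Put $k(n)=\lfloor\ell(n)/2\rfloor$. A *key sequence* $\Lambda$ is a finite or infinite list $(n_1,K_1),(n_2,K_2),\dots$ with $n_1<n_2<\cdots$ such that, for all $i$:

- **(K1)** $K_i\subseteq\{0,1\}^{k(n_i)+1}$, and every infinite binary word has a factor in $K_i$;
- **(K2)** $2+\sum_{j<i}(k(n_j)+2)\le\ell(n_i)/4$.

A $U$-cycle of length $2n_i$ is *active* in $D$ if some word of $K_i$ labels a directed $S$-walk in $D$. Cycles of all other lengths are always active. By (K1), if $D$ has an $S$-cycle, all its $U$-cycles are active.

Define $Sol_\Lambda(D)$ as follows.

- If $D$ is not valid, it is empty.
- If $D$ is valid and has an $S$-cycle, it consists of the standard assignments.
- Otherwise, it consists of the assignments satisfying all cube equations and the equations of all active cycles.

*Claim 2. $Sol_\Lambda$ is a solution map, and $O_\Lambda=O(Sol_\Lambda)$ is $\ell$-local.*

*Proof.* Let $h$ be an injective homomorphism from $D$ to $D'$, and let $\sigma\in Sol_\Lambda(D')$. Then both databases are valid. If $D$ has an $S$-cycle, so does $D'$, and Claim 1(2) applies. Suppose $D$ has none. By definition or by Claim 1(1), $\sigma$ satisfies the cube equations and the active cycle equations of $D'$. Since $h$ maps cubes to cubes and active cycles to active cycles, $\sigma\circ h\in Sol_\Lambda(D)$.

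For locality, let $(D,q)\in O_\Lambda$ and $n=\|q\|$. Choose between one and $n$ facts of $D$ that cover $const(q)$, and let $A$ be their set of constants. Then $|A|\le2n$ and $adom(D|_A)=A$. If $D$ is not valid, adding a violation to $D|_A$ gives a witness with at most $2n+3\le\ell(n)$ constants.

Assume $D$ is valid. For each $i$ with $n_i\le n$, choose a walk labelled by a word of $K_i$, if there is one. Let $B$ be the restriction of $D$ to $A$ and the constants of these walks. Applying (K2) to the largest such $i$, if any, gives
$$|adom(B)|\le2n+\ell(n)/4+\ell(n)/2\le\ell(n).$$
Every $U$-cycle of $D|_A$ has length at most $2n$. So if it is active in $D$, it is active in $B$.

Let $\sigma\in Sol_\Lambda(B)$. By Lemma 4(2), it suffices to extend $\sigma|_A$ to a member of $Sol_\Lambda(D)$.

*Case 1: $D$ has an $S$-cycle.* We show that $\sigma|_A$ is standard for $D|_A$. If $B$ has an $S$-cycle, this is Claim 1(2). Otherwise it follows from Claim 1(1), because all $U$-cycles of $D|_A$ are active in $B$. Claim 1(3) now gives the extension.

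*Case 2: $D$ has no $S$-cycle.* We use $(**)$. Take a sum of the equations of a set $Y$ of cubes and of some active cycles, in which only unknowns over $A$ survive.

Let $(u,s,s')\in Y$. The edges $s''$ with $(u,s,s'')\in Y$ form a nonempty forest, which has a leaf $y$. The square $(u,s,y)$ survives, so the endpoints of $u$ and $s$ lie in $A$. By symmetry, so do those of $s'$. Thus every cube of $Y$ lies in $D|_A$.

The cycles in the sum are edge-disjoint. For each of their edges $u$, the unknown $P(u)$ therefore either survives or occurs in the equation of a cube of $Y$. Hence these cycles also lie in $D|_A$, and they are active in $B$. So $\sigma$ satisfies every summand. ∎

The *seeds* are the pairs $(B,\langle E\rangle)$, where $B$ is a valid database over six fixed constants and $E$ is a cube equation of $B$. There are finitely many, and every $O_\Lambda$ contains them.

Next we define test pairs. Fix $n$, and put $k=k(n)$ and $N=2^k-1$. Take a cyclic binary word of length $N$ whose $N$ factors of length $k$ are distinct. One is obtained from a de Bruijn word of order $k$ by deleting a zero from the run $0^k$.

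Let $D_n$ be the disjoint union of an $S$-cycle labelled by this word and a $U$-cycle with edges $u_1,\dots,u_{2n}$. Put
$$p_n=\mathit{clash}\vee P_0(u_1)\vee P_1(u_2)\vee\dots\vee P_1(u_{2n}).$$
Then $\|p_n\|=4n+34$.

For an $S$-edge $s$, let $D_n^s$ be $D_n$ without $s$. Let $v_s$ be the word of length $k+1$ read along the cycle starting with $s$, and put
$$K_n^s=\{0,1\}^{k+1}\setminus\{v_{s'}:s'\ne s\}.$$

*Claim 3.*

1. *Every ontology containing the seeds contains $(D_n,p_n)$.*
2. *$K_n^s$ satisfies (K1).*
3. *If $(n,K_n^s)$ occurs in $\Lambda$, then $(D_n^s,p_n)\notin O_\Lambda$.*

*Proof.* 1. By (O3), the ontology contains $(D_n,\langle E\rangle)$ for each cube equation $E$ of $D_n$. These equations sum to $N^2\sum_iP(u_i)=0$, and $N$ is odd. So no solution gives the $P(u_i)$ the values $1,0,\dots,0$. Apply Lemma 5.

2. Suppose an infinite word has no factor in $K_n^s$. Then each of its factors of length $k+1$ is some $v_{s'}$ with $s'\ne s$. Consecutive factors overlap in $k$ letters, and $k$ letters determine a position on the cycle. So the edges $s'$ advance around the cycle one step at a time. They must reach $s$, a contradiction.

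3. Every $S$-walk of length $k+1$ in $D_n^s$ is labelled by some $v_{s'}$ with $s'\ne s$. So the $U$-cycle is not active. Give the $P(u_i)$ the values $1,0,\dots,0$. As $H^3(X)=0$, these values extend to a solution $\sigma$ of the cube equations. Then $\sigma\in Sol_\Lambda(D_n^s)$ and $I_\sigma\not\models p_n$. ∎

Now suppose the theorem fails for $(T,M)$. Then each $M(t)$ is $f_t$-local for some bound function $f_t$ with $f_t(5n)<2^{\ell(n)/3}$ for infinitely many $n$.

*Claim 4. If $M(t)$ contains the seeds, then for infinitely many $n$ there is an edge $s$ with $(D_n^s,p_n)\in M(t)$.*

*Proof.* By Claim 3(1), $(D_n,p_n)\in M(t)$ for all $n$. For infinitely many $n$,
$$f_t(\|p_n\|)\le f_t(5n)<2^{\ell(n)/3}\le2^{k(n)}-1.$$
For these $n$, a witness omits some $S$-edge $s$. Apply (O3). ∎

We build $\Lambda$ in stages, using effective enumerations of $T$ and of the sets $M(t)$. Initially $\Lambda$ is empty, $b=0$, and no theory is marked. Stage $j$ proceeds as follows.

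1. Among the first $j$ theories, find the first unmarked $t$ for which all seeds appear in $M(t)$ within $j$ steps. If there is none, go to Step 4.
2. By dovetailing, search for $n>b$ and $s$ such that $(D_n^s,p_n)\in M(t)$ and $n$ satisfies (K2) as the next entry of $\Lambda$.
3. Append $(n,K_n^s)$ to $\Lambda$, mark $t$, and set $b:=n$.
4. Set $b:=b+1$.

Step 2 terminates by Claim 4, and $\Lambda$ is a key sequence by Claim 3(2). Entries with first component at most $b$ are never added later, and $b$ tends to infinity. So we can compute all entries below any given bound. By Claim 2 and Lemma 4, $O_\Lambda$ is a decidable $\ell$-local ontology.

If $M(t)$ misses a seed, then $M(t)\ne O_\Lambda$. Otherwise $t$ is eventually marked. By Claim 3(3), the pair found at that stage lies in $M(t)\setminus O_\Lambda$. Thus $(T,M)$ does not define $O_\Lambda$, a contradiction. ∎

### The Loss of Computable Rewritings

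The ontology $O_\Lambda$ may take very long to decide, because its construction waits for other theories. For ontologies in PSPACE we use a reduction instead.

A finite set of Wang tiles is *periodic* if it tiles some torus. Equivalently, it tiles $\mathbb Z_N\times\mathbb Z_N$ for some $N\ge2$. Periodicity is r.e., and it is undecidable (Gurevich and Koryakov 1972). Hence the nonperiodic tile sets are not r.e.

*Proof of Theorem 3.* Let $\mathcal D_2=\{S,\mathit{Zero},\mathit{Next},\mathit{Lab}\}$, with arities $2,1,2,4$. Let $\mathcal V=\{V^1,V^2,V^3\}$ and $\mathcal R_2=\mathcal R_{\mathcal V}$.

Fix a nonempty tile set $\tau$, and list $\tau^3\times\mathbb F_2$ as $\lambda_0,\dots,\lambda_{m-1}$. Each of these *labels* consists of three tiles and a *charge*. For $j<m$, a *$j$-th numeral* of $D$ is the end of a $\mathit{Next}$-walk of length $j$ that starts in $\mathit{Zero}$. A triple $\vec x$ of constants *has label* $\lambda_j$ if $\mathit{Lab}(\vec x,a)\in D$ for some $j$-th numeral $a$.

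Call $D$ *$\tau$-valid* if the following hold.

- **(V1)** $S$ is loop-free with in- and out-degree at most one, $\mathit{Next}$ has out-degree at most one, and there is at most one $\mathit{Zero}$-fact.
- **(V2)** No triple has two labels.
- **(V3)** Suppose $\vec x$ and $\vec y$ are labelled, $S(x_j,y_j)\in D$, and they agree outside position $j$. Let $i\ne j$. If $j=\min(\{1,2,3\}\setminus\{i\})$, the $i$-th tile of $\vec y$ fits to the right of that of $\vec x$. Otherwise it fits above it.

A cube of three $S$-edges carries the label, if any, of the triple of their tails. Each labelled cube $c$ has the equation $\partial c=\mathrm{charge}(c)$.

Let $Sol_\tau(D)$ be the set of solutions of these equations if $D$ is $\tau$-valid, and the empty set otherwise. Injective homomorphisms preserve labels and violations, so $Sol_\tau$ is a solution map. By Lemma 4, $O_\tau=O(Sol_\tau)$ is an ontology in PSPACE.

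*Claim 1. Let $\tau$ be nonperiodic, $D$ be $\tau$-valid, and $Y$ be a set of labelled cubes. Every constant occurring in a cube of $Y$ occurs in an unknown that survives in $\sum_{c\in Y}\partial c$.*

*Proof.* Fix $c\in Y$ and a position $i$. Let $Y'$ consist of the cubes of $Y$ with the same $i$-th edge as $c$. A face of such a cube in a direction $j\ne i$ mentions both endpoints of this edge. So it suffices to show that one of these faces survives.

Suppose none does. Take a cube of $Y'$ and $j\ne i$, and consider its face at the head of its $j$-th edge. By (V1), the only other cube that can have this face is obtained by advancing the $j$-th edge one step along $S$. That cube must therefore belong to $Y'$.

Thus $Y'$ is closed under advancing in both directions $j\ne i$. The two corresponding edges of $c$ then lie on $S$-cycles, and $Y'$ contains a cube for every pair of edges from these cycles. By (V3), their $i$-th tiles tile a torus, a contradiction. ∎

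*Claim 2. If $\tau$ is nonperiodic, then $O_\tau$ is linearly local, and $(D,\mathit{clash})\notin O_\tau$ for every $\tau$-valid $D$.*

*Proof.* By Claim 1, an unknown survives in every nonempty sum of equations of a $\tau$-valid $D$. So the system has a solution $\sigma$, and $I_\sigma$ falsifies $\mathit{clash}$.

Let $(D,q)\in O_\tau$ and $n=\|q\|$. Choose a nonempty $A\supseteq const(q)$ with $adom(D|_A)=A$ and $|A|\le4n$.

A violation of (V1) needs at most three constants. If (V1) holds, there are at most $m$ numerals, and a violation of (V2) or (V3) needs at most four more constants. So if $D$ is not $\tau$-valid, there is a witness with at most $4n+m+4$ constants.

If $D$ is $\tau$-valid, let $B$ be its restriction to $A$ and the numerals. By Claim 1, a sum in which only unknowns over $A$ survive uses only cubes within $A$. These cubes have the same labels in $B$. By $(**)$ and Lemma 4(2), $B$ is a witness. ∎

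The *$\tau$-seeds* are the pairs $(B,\langle E\rangle)$, where $B$ is a $\tau$-valid database over $m+6$ fixed constants and $E$ is an equation of $B$. They form a finite subset of $O_\tau$, computable from $\tau$.

Suppose $(T,M)$ is $\exists^+\mathrm{FO}(\ne)$-rewritable and defines every linearly local ontology in PSPACE. Say that $t\in T$ *certifies* $\tau$ if:

- (a) $M(t)$ contains the $\tau$-seeds;
- (b) $(D,\mathit{clash})\notin M(t)$ for every $\tau$-valid $D$.

This relation is decidable. For (a), evaluate finitely many rewritings. For (b), the rewriting of $\mathit{clash}$ under $t$ yields a number $b$ such that every database satisfying it has a subdatabase with at most $b$ constants that also satisfies it. Subdatabases inherit $\tau$-validity, and both $\tau$-validity and $M(t)$ are invariant under renaming. So only finitely many databases need to be tested.

*Claim 3. A tile set $\tau$ is nonperiodic iff some theory certifies it.*

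*Proof.* If $\tau$ is nonperiodic, then by Claim 2 some theory defines $O_\tau$, and this theory certifies $\tau$.

Conversely, let $g$ be a tiling of $\mathbb Z_N\times\mathbb Z_N$ with $N\ge2$. Build $D$ from an $S$-cycle on $\mathbb Z_N$ and a chain of $m$ distinct numerals. Label each $(x,y,z)$ by the tiles $g(y,z)$, $g(x,z)$, $g(x,y)$, with charge $1$ at $(0,0,0)$ and charge $0$ elsewhere.

Then $D$ is $\tau$-valid, and its equations sum to $0=1$. If $t$ satisfies (a), then (O3) and Lemma 5 give $(D,\mathit{clash})\in M(t)$. So (b) fails. ∎

By Claim 3, the nonperiodic tile sets are r.e., a contradiction.

Finally, each linearly local ontology in PSPACE forms an efficient language with a single theory. A universal efficient language would have to define all of them. ∎

## Recovering Universal Languages

We now give two ways around the negative results. One is to pay an exponential, and the other is to restrict the queries to CQs.

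### One Exponential Suffices

**Theorem 6.** *Let $\mathcal D$ have $d$ symbols, all of arity at most $r$, and let $\ell(n)\ge rn$ be a bound function. Over any $(\mathcal D,\mathcal R)$ there is an r.e. UCQ-language that defines every r.e. $\ell$-local ontology and is $\ell^*$-local, where*
$$\ell^*(n)=\ell(n)\cdot2^{\,d\,\ell(n)^r}.$$
*The construction is uniform in a program for $\ell$.*

The proof of Theorem 1 defeats a theory that commits to one way of restoring locality. The idea here is to avoid any commitment, by keeping only the pairs on which all the ways agree.

*Proof.* The theories are the Turing machines $e$, each enumerating a set $W_e$ of pairs. Let $\mathcal H_e$ be the class of all $\ell$-local ontologies that contain $W_e$. This class is nonempty, since the set of all pairs is $\ell$-local when $\ell(n)\ge rn$. Put
$$M(e)=\bigcap\mathcal H_e .$$
This is an ontology. It equals $W_e$ whenever $W_e$ is an $\ell$-local ontology.

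*Claim 1. The language is r.e.*

*Proof.* Introduce a propositional variable $x_{D,q}$ for each pair, and take the following clauses:

- $x_{D,q}$, for each $(D,q)\in W_e$;
- all instances of (O1)–(O3);
- $x_{D,q}\to\bigvee_Bx_{B,q}$, for each pair $(D,q)$.

In the last clause, $B$ ranges over the *candidates* for $(D,q)$. These are the databases $B\subseteq D$ with $const(q)\subseteq adom(B)$ and $|adom(B)|\le\ell(\|q\|)$.

Each clause is finite. Since implication between UCQs is decidable, the clauses can be enumerated from $e$ and $\ell$. Their models are exactly the members of $\mathcal H_e$. By compactness, $(D,q)\in M(e)$ iff finitely many of the clauses entail $x_{D,q}$. ∎

*Claim 2. $M(e)$ is $\ell^*$-local.*

*Proof.* Let $(D,q)\in M(e)$ and $n=\|q\|$. Fix a set of $\ell(n)$ constants containing $const(q)$. Every candidate is isomorphic, over $const(q)$, to a database on this set. So the candidates fall into at most $2^{d\ell(n)^r}$ isomorphism classes over $const(q)$.

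Choose one candidate from each class, and let $B^*\subseteq D$ be their union. It has at most $\ell^*(n)$ constants.

Each $O\in\mathcal H_e$ contains $(B,q)$ for some candidate $B$. This $B$ has an injective homomorphism into $B^*$ that fixes $const(q)$, so $(B^*,q)\in O$. Hence $(B^*,q)\in M(e)$. ∎

The two claims prove the theorem. ∎

Theorems 1 and 6 together give an exact criterion. A *scale* is a nonempty class $\mathsf F$ of bound functions, given by an r.e. set of programs, with the following property. For all $\ell\in\mathsf F$ and $c\ge1$, some member of $\mathsf F$ is pointwise at least $c\,\ell(cn)$.

A scale is *closed under exponentiation* if, for each $\ell\in\mathsf F$, some member is pointwise at least $2^{\ell(n)}$. A language is *$\mathsf F$-bounded* if each of its ontologies is $\ell$-local for some $\ell\in\mathsf F$. The bound may depend on the theory, unlike in the $\mathsf F$-local languages of Zhang et al. (2020).

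**Theorem 7.** *For a scale $\mathsf F$, the following are equivalent.*

1. *Over every pair of schemas, the family of r.e. $\mathsf F$-bounded UCQ-languages has a universal language.*
2. *This holds over $(\mathcal D_1,\mathcal R_1)$.*
3. *$\mathsf F$ is closed under exponentiation.*

*Proof.* Clearly 1 implies 2.

Assume 2, and let $\ell\in\mathsf F$. Some member of $\mathsf F$ is at least $8\ell$, so the universal language defines every decidable $8\ell$-local ontology. Theorem 1 gives $f\in\mathsf F$ with $f(5n)\ge2^{\ell(n)}$ for all large $n$. For a suitable $c$, we then have $c\,f(cn)\ge2^{\ell(n)}$ for all $n$. This gives 3.

Assume 3. Enumerate $\mathsf F$ as $\ell_1,\ell_2,\dots$, and take the disjoint union of the languages that Theorem 6 provides for $r\ell_1,r\ell_2,\dots$. It is r.e., and it defines every r.e. ontology with a locality bound in $\mathsf F$. We have $(r\ell_j)^*\le2^{2^{c\ell_j}}$ for a constant $c$ depending only on $\mathcal D$. So the union is $\mathsf F$-bounded. ∎

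Thus a universal r.e. language always exists for elementary and for primitive recursive locality. Over $(\mathcal D_1,\mathcal R_1)$, none exists for linear or polynomial locality, or for $k$-fold exponential locality with $k$ fixed.

### No Loss for Conjunctive Queries

A bound function is *superadditive* if $\ell(a)+\ell(b)\le\ell(a+b)$ for all $a,b$.

**Theorem 8.** *Over every pair of schemas, each of the following families has a universal language:*

1. *the r.e. $\ell$-local CQ-languages, for any superadditive bound function $\ell$;*
2. *the efficient CQ-languages.*

Statement 1 recovers, for r.e. CQ-languages, the conclusion intended by Zhang et al. (2020). Like their construction, ours admits a query only after checking small consequences of it. Statement 2 gives a universal language that is itself first-order rewritable, in contrast with Theorem 3.

Fix a superadditive $\ell$ and an arbitrary set $W$ of pairs. A *subquery* of a CQ is a CQ obtained by deleting atoms. By induction on the number of atoms of $q$, put $(D,q)$ into $G$ if there is a pair $(B,q)$ with $B\subseteq D$ such that:

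1. $|adom(B)|\le\ell(\|q\|)$;
2. $W$ contains a renamed copy of $(B,q)$ that uses only the first $|adom(B)|$ constants and the first $\|q\|$ variables;
3. $(B,q')\in G$ for every proper subquery $q'$ of $q$.

Let $W^\ell$ consist of the pairs $(D,q)$ such that $q_1\wedge\dots\wedge q_k\vDash q$ for some $(D,q_1),\dots,(D,q_k)\in G$.

**Lemma 9.** *In this definition one may require $\sum_i\|q_i\|\le\|q\|$. The set $W^\ell$ is an $\ell$-local CQ-ontology. If $W$ is an $\ell$-local CQ-ontology, then $W^\ell=W$.*

*Proof.* By induction, $G$ is invariant under renaming and satisfies (O3). By Condition 3, it is closed under subqueries. Since $G$ satisfies (O3), $W^\ell$ is an ontology.

Suppose $q_1\wedge\dots\wedge q_k\vDash q$. Then $q$ maps homomorphically into this conjunction, fixing constants (Chandra and Merlin 1977). For each atom of $q$, keep one occurrence of its image. Delete all other atoms, and drop any $q_i$ that becomes empty. The remaining subqueries have total size at most $\|q\|$ and still imply $q$.

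For each remaining $q_i$, take $B_i\subseteq D$ as in the definition of $G$. Then $B=\bigcup_iB_i$ satisfies $(B,q_i)\in G$ for all $i$. It also contains all constants of $q$, so $(B,q)\in W^\ell$. By superadditivity,
$$|adom(B)|\le\sum_i\ell(\|q_i\|)\le\ell(\|q\|).$$

Finally, let $W$ be an $\ell$-local ontology. Then $G\subseteq W$ by (O2) and (O3). The inclusion $W\subseteq G$ follows by induction on $q$, since a witness satisfies Conditions 1 and 2, and also Condition 3 by (O2) and the induction hypothesis. So $G=W$, and $W^\ell=W$ by (O1) and (O2). ∎

*Proof of Theorem 8.* For Statement 1, let the theories be the Turing machines $e$, with $M(e)=W_e^\ell$. The definition of $G$ uses $W_e$ only positively, and its universal quantifier ranges over a finite set. So this language is r.e. It is universal by Lemma 9.

For Statement 2, let the theories be all $(e,c)$, where $e$ is a Turing machine and $c\ge1$. Let $W$ be the set of pairs that $e$ accepts within space $cN^c$, where $N$ is the input length. Put $\ell(n)=cn^c$ and $M(e,c)=W^\ell$.

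Membership in $G$ is decided by a recursion of depth at most $\|q\|$, with polynomial space at each level. By Lemma 9, membership in $W^\ell$ is decided by running through all lists $q_1,\dots,q_k$ of total size at most $\|q\|$, with constants from $adom(D)$ and up to renaming of variables.

So each $M(e,c)$ is polynomially local and in PSPACE. Its decision procedure and locality bound are computable from $(e,c)$, so the language is efficient. By Lemma 9, it defines every polynomially local CQ-ontology in PSPACE. ∎

## Concluding Remarks

For CQs and superadditive bounds, locality can be enforced by syntax without loss, and the efficient languages have a universal member. For UCQs, an r.e. language must in general pay one exponential, and a language with computable $\exists^+\mathrm{FO}(\ne)$-rewritings cannot in general cover even the linearly local ontologies in PSPACE.

Several questions remain. The lower bound has an exponent linear in $\ell$, while the upper bound has exponent of order $\ell^r$. The negative results use query symbols of arity five, and we have not determined the smallest schemas for which they hold. They also use inequalities between database constants, so they do not settle the case of ontologies closed under all database homomorphisms.
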